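# Approximation of Koopman Operators by Gaussian Kernels over Subsets and Strange Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the exact exponential rate at which Gaussian kernel approximations of a Koopman operator $U_f$ converge or diverge, in every dimension $d\ge2$. The $n$ samples are independent or lie on one exponentially mixing trajectory. Their distribution $\mu$ may be carried by a fractal limiting set $\Omega$, such as any planar hyperbolic strange attractor. Let $u$ solve the complex Monge–Ampère equation $(dd^cu)^d=\mu$, and let $R(f)$ be the supremum of the $R$ for which $f$ continues holomorphically to $\{u<R\}$. Almost surely, the logarithm of the uniform error of kernel EDMD, divided by $(d!\,n)^{1/d}$, has upper limit $\max_\Omega u-R(f)$. The method therefore converges for all polynomial maps, although the native space is not invariant. It converges for all real analytic maps if and only if $\mu$ is the equilibrium measure of $\Omega$. These results follow from an extension of the Runge–Walsh theory of interpolation to scattered samples in several variables.

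**Keywords** Koopman Operator · Gaussian Kernel · Runge Phenomenon · Strange Attractors · Complex Monge–Ampère Equation

**Mathematics Subject Classification (2020)** 37M10 · 41A05 · 32W20

## 1 Introduction

This paper studies the approximation of Koopman operators with the Gaussian kernel $\mathfrak K(x,y)=e^{-\alpha|x-y|^2}$ on $X=\mathbb R^d$, where $d\ge2$ and $\alpha>0$ is fixed. Let $H_X$ be its reproducing kernel Hilbert (RKH) space. Let $\Omega_n=\{\xi_1,\dots,\xi_n\}$ be samples that fill a compact limiting set $\Omega$, and let $P_{\Omega_n}$ denote kernel interpolation at $\Omega_n$. For a continuous map $f:\Omega\to X$, the Koopman operator and its data-dependent approximation are

$$U_fg=g\circ f,\qquad \mathfrak U_f^ng=P_{\Omega_n}\big((P_{\Omega_n}g)\circ f\big).$$

The second operator is the kernel form of extended dynamic mode decomposition (EDMD) [1, 2].

Sections 1.1–1.4 describe the problem, the method and the results. Section 2 contains background material, and Section 3 treats the sampling process. The main theorems are proved in Sections 4 and 5. Examples and conclusions follow in Sections 6 and 7. The results quoted from pluripotential theory are stated in Appendix A.

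### 1.1 Motivation

Kurdila et al. [1] bound the error of $\mathfrak U_f^n$ by a power of the fill distance. They assume that the native space is a Sobolev space, that it is invariant under $U_f$, and that the limiting set is regular. They point out that the Gaussian kernel, despite its popularity, escapes their analysis. They also ask for rates over limiting sets that have no smooth structure.

For the Gaussian kernel the obstacle is invariance. Only affine maps induce bounded Koopman operators on $H_X$ [3]. The algorithm must therefore interpolate functions outside the native space, to which the standard estimates [4] do not apply.

### 1.2 Broader Issues and Open Questions

#### 1.2.1 Most Relevant Earlier Work

Uniform error bounds for kernel EDMD are proved in [5, 6] for Sobolev kernels. Reference [6] notes that the Gaussian is excluded and reports that its error stagnates numerically.

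In one variable, the convergence of polynomial interpolation is governed by the logarithmic potential of the node distribution. This is the theory of Runge, Kalmár and Walsh [7]. Platte and Driscoll [8] and Yarotsky [9] developed counterparts for Gaussian interpolation on an interval. These are the closest predecessors of our results, and they rely on explicit one-dimensional formulas.

In several variables, Gaussian interpolants at fixed nodes tend to polynomials as $\alpha\to0$ [10]. For polynomial interpolation, subexponential Lebesgue constants force the nodes to follow the equilibrium measure [11, 12], but the converse is false for general arrays. Berman [13] recovers solutions of Monge–Ampère equations from random points that interact through a Vandermonde determinant.

#### 1.2.2 Open Questions

Three questions remain. For which maps does Gaussian kernel EDMD converge? At what rate? How does the answer depend on the statistics of the trajectory? We know of no earlier answer for $d\ge2$, even for independent uniform samples in a square.

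### 1.3 Strategy of this Paper

In one variable, everything follows from the node polynomial $\prod(z-\xi_i)$. We replace it by the family of all functions of controlled growth that vanish on the samples. The proof then has three steps.

1. A time window of samples can be deleted, and then restored cheaply through multiplication by a polynomial. Hence a typical sample behaves like a fresh random point.
2. A comparison of volumes, modeled on [12, 14], shows that the vanishing functions all have the same asymptotic profile $u$.
3. An iteration over sublevel sets, in the manner of De Giorgi and Kołodziej [15], passes from typical samples to all samples.

### 1.4 A Review of the New Results

Let $k=\lceil(d!\,n)^{1/d}\rceil$. Let $u$ be the potential of the sampling distribution $\mu$, defined in Section 2.3, and put

$$u^+=\max_\Omega u,\qquad u^-=\min_\Omega u,\qquad \mathcal D_R=\{z\in\mathbb C^d:u(z)<R\}.$$

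For a continuous function or map $F$ on $\Omega$, let $R(F)\in[u^-,\infty]$ be the supremum of the $R$ such that $F$ agrees on $\Omega\cap\mathcal D_R$ with a function or map holomorphic on $\mathcal D_R$.

Under hypotheses (H1)–(H3) below, Theorem 4 states that almost surely, for every continuous $f$,

$$\limsup_{n\to\infty}\frac1k\log\|U_f-\mathfrak U_f^n\|_{H_X\to C(\Omega)}=u^+-R(f).\tag{1}$$

The right side does not depend on $\alpha$, and it can have either sign. Theorem 3 gives the same formula for the interpolation error of each continuous function. Theorem 2 shows that the Lebesgue constants are $\exp k(u^+-u^-+o(1))$.

## 2 Definitions and Background

### 2.1 Notation and Symbols

The positive constants $C,c$ may change from line to line but do not depend on $n$. Inequalities are asserted for large $n$. Note that $k\le Cn^{1/2}$.

The supremum norm over $E$ is $\|\cdot\|_E$, and $\mathbb B_r$ is the closed ball of radius $r$ about $0$ in $\mathbb C^d$. The space of complex polynomials of degree at most $D$ is $\Pi_D$, and $|q|_1$ is the sum of the moduli of the coefficients of $q$. For a fixed ball $E$ we have $C^{-D}|q|_1\le\|q\|_E\le C^D|q|_1$ on $\Pi_D$. The Taylor polynomial of $g$ of degree $m$ at $0$ is $T_mg$.

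Any $M$ points lie in the zero set of a nonzero polynomial of degree at most $\lceil(d!M)^{1/d}\rceil$. If $m/k\to\theta$, then $\dim\Pi_m/n\to\theta^d$.

A quantity is *negligible* if it is $O(e^{-sk})$ for every $s$. An event has *overwhelming probability* if it fails with probability $O(n^{-s})$ for every $s$. By the Borel–Cantelli lemma, polynomially many such events, with uniform bounds, almost surely hold together for all large $n$.

### 2.2 Structures in the Gaussian RKH Space

After a dilation we may take $\alpha=1/2$. Let $\mathcal F$ be the Fock space of entire functions, in which the monomials are orthogonal and $\|z^\gamma\|_{\mathcal F}^2=\gamma!$. Its kernel is $e^{z\cdot\bar w}$. Multiplication by $e^{z\cdot z/2}$ identifies $H_X$ isometrically with the real elements of $\mathcal F$. If $I_n$ denotes interpolation of minimal norm in $\mathcal F$, then

$$P_{\Omega_n}F=e^{-z\cdot z/2}I_n(e^{z\cdot z/2}F).$$

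The factor $e^{z\cdot z/2}$ is entire and has no zeros, so it affects neither $R(F)$ nor any exponential rate. We may therefore work with $I_nF=\sum_iF(\xi_i)\ell_i$, where the $\ell_i$ are the cardinal functions.

We also need auxiliary norms. Put $\rho=\sqrt k$ and $\vartheta=(\log k)^{-1/2}$. For a fixed closed ball $E\subset\mathbb C^d$ and entire $g$, set

$$N_E(g)=\max\big\{\rho^{-(1+\vartheta)k}\|g\|_{\mathbb B_\rho},\ \|g\|_E\big\}.$$

Let $N$ be either $N_E$ or $\|\cdot\|_{\mathcal F}$. The *power function* of $A\subseteq\Omega_n$ is

$$\mathcal P_A(z)=\sup\{|g(z)|:N(g)\le1,\ g|_A=0\}.$$

We abbreviate

$$\mathcal P=\mathcal P_{\Omega_n},\qquad \overline{\mathcal P}=\max_i\mathcal P_{\Omega_n\setminus\{\xi_i\}},\qquad \delta_i=\mathcal P_{\Omega_n\setminus\{\xi_i\}}(\xi_i).$$

For the Fock norm, minimality gives

$$\|\ell_i\|_{\mathcal F}=1/\delta_i,\qquad |\ell_i|\le\overline{\mathcal P}/\delta_i,\qquad |h-I_nh|\le\mathcal P\,\|h\|_{\mathcal F}.\tag{2}$$

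**Lemma 1** *Let $N$ be either norm, and let $q\in\Pi_D$ with $1\le D\le n$.*

*(a) We have $N(q)\le n^{2D}|q|_1$. If $N(g)\le1$, then $g$ has Lipschitz constant at most $\exp(n^{0.6})$ on $\Omega$.*

*(b) If $A\subseteq A'\subseteq\Omega_n$ and $q$ vanishes on $A'\setminus A$, then $|q|\,\mathcal P_A\le n^{2D}|q|_1\,\mathcal P_{A'}$ on $\Omega$.*

*Proof* Part (a) follows from $\|q\|_{\mathcal F}\le\sqrt{D!}\,|q|_1$, from $\|q\|_{\mathbb B_\rho}\le\rho^D|q|_1$, and from Cauchy's estimates. For $N_E$, part (b) follows from $N_E(qg)\le\rho^D|q|_1N_E(g)$.

For the Fock norm, the function $g$ that attains $\mathcal P_A(x)$ lies in $V=\operatorname{span}\{e^{z\cdot a}:a\in A\cup\{x\}\}$. This space is invariant under each $\partial_l$, and $S=\partial_l|_V$ has bounded eigenvalues. For $h\in V$, the vector $S^*h$ is the projection of $z_lh$ onto $V$. Hence

$$\|S^*h\|^2\le\|z_lh\|^2=\|Sh\|^2+\|h\|^2.$$

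Following Henrici [16], choose an orthonormal basis in which $S=(s_{ij})$ is upper triangular. Summing the last inequality over the first $r$ basis vectors gives $\sum_{i\le r<j}|s_{ij}|^2\le r$. Thus $\sum_{i<j}|s_{ij}|^2\le(n+1)^2/2$, and $\|S\|\le n$.

Multiplication by $z_l$ is the adjoint of $\partial_l$. For $|\gamma|\le D$, Leibniz's rule therefore gives

$$\|z^\gamma g\|^2=\sum_{\sigma\le\gamma}\binom\gamma\sigma^2(\gamma-\sigma)!\,\|\partial^\sigma g\|^2\le(n+\sqrt D)^{2|\gamma|}\|g\|^2.$$

So $\|qg\|\le n^{2D}|q|_1\|g\|$, and $qg$ vanishes on $A'$. ∎

### 2.3 The Potential of a Measure

Let $\mu$ be a probability measure with compact support $\Omega\subset\mathbb R^d$. We assume an inequality of Remez type.

**(H1)** For all $D\ge1$, $0\ne q\in\Pi_D$ and $t\ge0$, we have $\mu\{|q|\le e^{-tD}|q|_1\}\le Ce^{-ct}$.

Equivalently, every compact $E\subseteq\Omega$ of positive measure satisfies

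$$|q|_1\le(C/\mu(E))^{CD}\|q\|_E,\qquad q\in\Pi_D.\tag{3}$$

By Theorem A1, there is then a continuous plurisubharmonic function $u$ on $\mathbb C^d$, unique up to an additive constant, with

$$(dd^cu)^d=\mu,\qquad u(z)=\log^+|z|+O(1).$$

We call $u$ the *potential* of $\mu$.

The case $D=1$ of (H1) shows that balls of radius $r$ have measure at most $Cr^c$. Lemma 1(b) with linear $q$ gives $\operatorname{dist}(x,\Omega_n)\overline{\mathcal P}(x)\le n^3\mathcal P(x)$ on $\Omega$. Consequently

$$\overline{\mathcal P}\le n^C\mathcal P\quad\text{outside a set of }\mu\text{-measure at most }n^{-5}.\tag{4}$$

## 3 Dynamical Systems and Samplings

### 3.1 Admissible Samplings

The samples $\xi_1,\xi_2,\ldots$ are random points of $\Omega$. For a deterministic system, the randomness lies only in the initial condition. We assume the following.

**(H2)** For every lag $L\ge1$ there are random points $y_j$ with law $\mu$ such that $\mathbb E|\xi_j-y_j|\le Ce^{-cL}$. For every $l$, the joint law of $(y_j)_{j\le l}$ and $(y_j)_{j\ge l+L}$ is within $Ce^{-cL}$, in total variation, of the product of their laws.

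**(H3)** Almost surely, for all large $n$, we have $|\xi_i-\xi_j|\ge n^{-C}$ whenever $i<j\le n$.

**Proposition 1** *(a) Hypothesis (H1) holds if $\mu$ has a density in $L^p$ with $p>1$. It also holds if $\mu(B(x,r))\le Cr^\delta$ for all $x,r$ and some $\delta>d-1$.*

*(b) Assume (H1). Then (H2) and (H3) hold for independent samples with law $\mu$. They also hold for $\xi_j=f^j(\phi_0)$ with $\phi_0\sim\mu$, if $\mu$ is the Gibbs measure of a Hölder potential on a mixing hyperbolic basic set of a $C^2$ diffeomorphism $f$.*

*Proof* (a) For Lebesgue measure on a cube, (3) is the Brudnyi–Ganzburg inequality [17]. Hölder's inequality then gives the case of densities.

In the second case, let $b=\mu(E)$ and $d-1<s<\delta$. The measure $\nu=b^{-1}\mu|_E$ has Riesz $s$-energy at most $C/b$. By the projection and slicing inequalities [18, Theorems 9.7 and 10.7], $\nu$ disintegrates into measures $\nu_a$, $a\in\mathbb R^{d-1}$, on some family of parallel lines, with

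$$\int|\nu_a|\,da=1,\qquad\int|\nu_a|^2da\le C/b,\qquad\int\mathcal I_{s-d+1}(\nu_a)\,da\le C/b.$$

Here $|\nu_a|$ is the mass and $\mathcal I$ is the Riesz energy.

Hence $|\nu_a|\ge c$ and $\mathcal I_{s-d+1}(\nu_a)\le Cb^{-2}$ for a set of $a$ of measure at least $cb$. By Jensen's inequality, the corresponding lines meet $E$ in sets of logarithmic capacity at least $cb^C$. The Bernstein–Walsh inequality gives $|q|\le(C/b)^{CD}\|q\|_E$ on unit segments of these lines. The segments fill a bounded set of volume at least $cb$, so the Lebesgue case yields (3).

(b) For independent samples, take $y_j=\xi_j$. For a Gibbs measure, write $\xi_j=\pi(\sigma^j\omega)$, where $\pi$ is a Hölder Markov coding and $\sigma$ is the shift. To define $y_j$, keep the symbols within distance $L/3$ of $j$ and resample the others from their conditional law, independently for each $j$. The exponential weak Bernoulli property of Gibbs measures [19] gives (H2).

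Hypothesis (H3) follows from a bound $\Pr(|\xi_i-\xi_j|\le r)\le Cr^c$ that is uniform in $i\ne j$. For independent samples this is the estimate for balls in Section 2.3. For an orbit, the closing lemma covers $\{x:|x-f^jx|\le r\}$ by Bowen balls of length $j+c\log(1/r)$ about the points of period $j$. By the Gibbs property, their total measure is at most $Cr^c$. ∎

Hypotheses (H1)–(H3) are assumed from now on.

### 3.2 Samples and Fresh Points

For $L\ge\log^2n$, Markov's inequality gives $\max_{j\le n}|\xi_j-y_j|\le e^{-cL}$ with overwhelming probability.

**Lemma 2** *Let $\log^2n\le L\le M$, and let $J\subseteq[1,n]$ be an interval of at most $M$ integers. Let $E$ be a Borel set that depends measurably on the $y_j$ with $\operatorname{dist}(j,J)\ge L$. Then, for $i\in J$ and $b\ge0$,*

$$\Pr\big(y_i\in E,\ \mu(E)\le b\big)\le b+Ce^{-cL}.$$

*Moreover, $\#\{i\in J:y_i\in E\}\le M\mu(E)+2\sqrt{ML}\log n$ with overwhelming probability.*

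*Proof* Up to an error $Ce^{-cL}$ in total variation, $y_i$ and the two outer blocks are independent. This proves the first claim. Up to an error $Cne^{-cL}$, the outer blocks and all the points of one residue class modulo $L$ in $J$ are independent. Apply Hoeffding's inequality to each class and add the results. ∎

Applying the lemma to a countable family of fixed sets shows that the samples are almost surely equidistributed with respect to $\mu$. In particular, they are dense in $\Omega$.

**Lemma 3** *Let $\varepsilon>0$. Almost surely, for all large $n$, all intervals $J\subseteq[1,n]$ and all $i\in J$, there is a polynomial $\lambda_i$ such that $\lambda_i(\xi_i)=1$, $\lambda_i(\xi_j)=0$ for $j\in J\setminus\{i\}$, and*

$$\max\{\deg\lambda_i,\ \log|\lambda_i|_1\}\le|J|^{1/d}n^\varepsilon.$$

*Proof* Put $\gamma=\varepsilon/10$, $D=\lceil(d!|J|)^{1/d}\rceil$ and $L=\lceil Dn^\gamma\rceil$, and use (H2) with this lag. Call $j\in J\setminus\{i\}$ *far* if $|j-i|\ge L$, and *near* otherwise.

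Choose $q\in\Pi_D$ with $|q|_1=1$ that vanishes at the far $y_j$ and depends measurably on them alone. By (H1) and Lemma 2, $|q(y_i)|\ge e^{-D\log^2n}$ with overwhelming probability. Since $q$ has Lipschitz constant at most $C^D$ on $\Omega$, we obtain

$$|q(\xi_i)|\ge e^{-o(L)},\qquad |q(\xi_j)|\le e^{-cL}\quad\text{for far }j.$$

To remove the near points, set

$$p(x)=\Big(1-\frac{|x-\xi_i|^2}{(\operatorname{diam}\Omega)^2}\Big)^{\lceil Ln^{5\gamma}\rceil}\prod_{j\text{ near}}\Big(1-\frac{(x-\xi_i)\cdot(\xi_j-\xi_i)}{|\xi_j-\xi_i|^2}\Big).$$

By (H3), each linear factor is at most $n^C$, both on $\Omega$ and in the norm $|\cdot|_1$. Hence $|p(x)|\le1$ for $x\in\Omega$ with $|x-\xi_i|\ge n^{-2\gamma}$.

For the remaining $x\in\Omega$, the factors with $|\xi_j-\xi_i|\ge n^{-\gamma}$ are at most $1+n^{-\gamma}$. With overwhelming probability there are at most $Ln^{-c}$ other factors. This follows from Lemma 2 with lag $\lceil\log^2n\rceil$, applied to the interval $|j-i|<L$ and to the balls of radius $3n^{-\gamma}$ centered on an $n^{-\gamma}$-net of $\Omega$. Therefore $\|p\|_\Omega\le e^{o(L)}$.

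The polynomial $\tilde\lambda_i=pq/q(\xi_i)$ equals $1$ at $\xi_i$ and has modulus at most $1/(2n)$ at the other samples indexed by $J$. Its degree and the logarithm of its norm are at most $CDn^{6\gamma}$. The matrix $(\tilde\lambda_i(\xi_j))$ has an inverse with absolute row sums at most $2$. Applying that inverse to the $\tilde\lambda_i$ gives the $\lambda_i$. ∎

The next lemma says that the numbers $\delta_i$ are, in distribution, almost as large as the value of $\mathcal P$ at a fresh point.

**Lemma 4** *Let $N$ be either norm of Section 2.2. Let $\varphi_n$ be nonrandom functions on $\Omega$ with $|\varphi_n|\le n^{0.6}$ and Lipschitz constants at most $\exp(n^{0.6})$. Define*

$$\beta(t)=\mu\{\log\mathcal P<\varphi_n+t\},\qquad A(t)=\{\xi_i\in\Omega_n:\log\delta_i<\varphi_n(\xi_i)+t-k^{0.95}\}.$$

*Almost surely, for all large $n$ and all $|t|\le n^{0.6}$, we have $\#A(t)\le n\beta(t)+n^{0.96}$. Moreover, $A(t)$ is empty if $\beta(t)\le n^{-4}$.*

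*Proof* Use (H2) with $L=\lceil n^{0.7}\rceil$, and put $\tau=\exp(-n^{0.65})$. Partition $[1,n]$ into windows $J$ whose lengths lie between $n^{0.8}$ and $2n^{0.8}$. Let $J^+$ be the $L$-neighborhood of $J$ in $[1,n]$, and let $A_J=\{\xi_j:j\in[1,n]\setminus J^+\}$. Define

$$\mathcal Q_J(x)=\sup\{|g(x)|:N(g)\le1,\ |g(y_j)|<\tau\text{ for }j\in[1,n]\setminus J^+\}.$$

By Lemma 1(a), $|g(\xi_j)-g(y_j)|<\tau$ whenever $N(g)\le1$. Hence $\mathcal P\le\mathcal Q_J$.

Let $i\in J$, and let $g$ be admissible for $\mathcal Q_J$. Take the polynomials $\lambda_j$ that Lemma 3 provides for the interval $[1,n]$, with degree and log-norm at most $n^{0.51}$. The function $g-\sum_{j\notin J^+}g(\xi_j)\lambda_j$ vanishes on $A_J$, agrees with $g$ at $\xi_i$, and has norm at most $2$. Thus $\mathcal Q_J(y_i)\le2\mathcal P_{A_J}(\xi_i)+\tau$.

Next apply Lemma 1(b) to the polynomial $\lambda_i$ for the interval $J^+$. Its degree and log-norm are at most $k^{0.85}$, so $\mathcal P_{A_J}(\xi_i)\le\exp(k^{0.9})\delta_i$.

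These two bounds show that, if $i\in J$ and $\xi_i\in A(t)$, then $y_i$ lies in

$$E_{J,\lfloor t\rfloor}=\{x\in\Omega:\log\mathcal Q_J(x)<\varphi_n(x)+\lfloor t\rfloor\}.$$

This set has measure at most $\beta(t)$, and it depends only on the $y_j$ outside $J^+$.

Now apply Lemma 2 to every window and every integer level. The errors in the counts add up to at most $Cn^{0.95}\log n$, which proves the first claim. The probability that some $y_i$ lies in one of its window's sets of measure at most $n^{-4}$ is $O(n^{-2.4})$. This is summable, which proves the second claim. ∎

## 4 Asymptotics of Gaussian Interpolation

Lemma 4 is used below for only countably many choices of $N$ and $(\varphi_n)$. All conclusions therefore hold on one event of probability one.

### 4.1 Functions that Vanish on the Samples

**Theorem 1** *Almost surely the following holds. Let $\mathbb B$ be a closed ball. For each $n$, let $g_n\ne0$ be an entire function that vanishes at all but at most one point of $\Omega_n$, and suppose that*

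$$\|g_n\|_{\mathbb B_\rho}\le\rho^ke^{O(k)}\|g_n\|_{\mathbb B}.\tag{5}$$

*Then there are real numbers $a_n$ such that $k^{-1}\log|g_n|-a_n$ converges to $u$ in $\mu$-measure and is at most $u+o(1)$ uniformly on compact sets.*

In particular, the theorem applies to all nonzero polynomials in $\Pi_k$ that vanish on $\Omega_n$.

*Proof* Put $m=\lceil(1+2\vartheta)k\rceil$ and $n'=\dim\Pi_m$, so that $m/k\to1$ and $n'/n\to1$. If $\|g\|_{\mathbb B_\rho}\le\rho^{(1+\vartheta)k}$, Cauchy's estimates give $|g-T_mg|\le C^m\rho^{-\vartheta k}$ on any fixed compact set. This bound is negligible.

*Step 1: the envelope.* Fix a ball $E$ with rational center and radius, and use the norm $N_E$. Let $\mathcal V_n$ be the set of $g$ with $N_E(g)\le1$ that vanish at all but at most one sample. Define

$$w_n=\frac1m\log\sup_{g\in\mathcal V_n}|T_mg|.$$

This function belongs to the Lelong class $\mathcal L$ of Appendix A. The set $\mathcal V_n$ contains a polynomial $p\in\Pi_k$ with $\|p\|_E=1$, so $\max_Ew_n\to0$. We claim that

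$$w_n\to u-\max_Eu\quad\text{in }L^1_{\rm loc}.\tag{6}$$

By Theorem A2, it suffices to identify an arbitrary subsequential limit $w$. Along the subsequence, $w_n\to w$ in $L^1(\mu)$. By (4), also $k^{-1}\log\mathcal P\to w$ in $\mu$-measure. Lemma 4 with $\varphi_n=0$ gives

$$\limsup\frac1n\#\{i:\log\delta_i<sk\}\le\mu\{w\le s\}\qquad\text{for every }s\in\mathbb R.$$

Fix $S>0$ and put $G=\{i:\log\delta_i\ge-Sk\}$. The last inequality implies

$$\liminf\frac{\#G}n\ge\mu\{w>-S\},\qquad\liminf\frac1{nk}\sum_{i\in G}\log\delta_i\ge\int w\,d\mu.\tag{7}$$

For the second bound, note that the sum is at least $\sum_{i\le n}\max(\log\delta_i,-Sk)$.

*Step 2: comparison of volumes.* Let $Q\in\mathcal L_c$ satisfy $Q\ge w$, and let $\varepsilon>0$. Consider the convex bodies

$$K_1=\{p\in\Pi_m:|p|\le e^{m(Q+\varepsilon)}\},\qquad K_2=\{p\in\Pi_m:|p|\le e^{mu}\},$$

where the inequalities hold on all of $\mathbb C^d$. Let $\Theta:\Pi_m\to\mathbb C^G$ be evaluation at the samples indexed by $G$, and let $Z$ be its kernel.

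For $i\in G$, choose $h_i\in\mathcal V_n$ that vanishes at the other samples and has $|h_i(\xi_i)|\ge\delta_i/2$. Eventually $w_n\le Q+\varepsilon$, so $T_mh_i\in K_1$. The matrix $(T_mh_i(\xi_j))_{i,j\in G}$ differs negligibly from a diagonal matrix whose entries have modulus at least $e^{-Sk}/2$. Taking combinations with coefficients of modulus at most $1/n$, we see that $\Theta K_1$ contains the polydisc with radii $\delta_i/(4n)$. In particular, $\Theta$ is onto.

On the other hand, $\Theta K_2$ lies in the polydisc with radii $e^{mu(\xi_i)}$. Also $K_1\supseteq e^{-mC_Q}K_2$, where $C_Q=\sup|Q-u|<\infty$.

With compatible normalizations, the volume of a symmetric convex body $K\subset\Pi_m$ lies between $4^{-n'}$ and $1$ times $\operatorname{vol}(\Theta K)\operatorname{vol}(K\cap Z)$. This is the Rogers–Shephard inequality [20] together with Brunn's theorem. Hence

$$\frac1{2mn'}\log\frac{\operatorname{vol}K_1}{\operatorname{vol}K_2}\ge\frac1{mn'}\sum_{i\in G}\Big(\log\frac{\delta_i}{4n}-mu(\xi_i)\Big)-C_Q\frac{n'-\#G}{n'}-\frac{\log2}m.$$

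By Theorem A3, the left side tends to $\mathcal E(Q)+\varepsilon$, where $\mathcal E$ is the Monge–Ampère energy. Equidistribution and (7) give

$$\mathcal E(Q)+\varepsilon\ge\int(w-u)\,d\mu-(C_Q+\|u\|_\Omega)\,\mu\{w\le-S\}.$$

Let $S\to\infty$, then $\varepsilon\to0$, and finally take the infimum over $Q$. The result is $\mathcal E(w)\ge\int(w-u)\,d\mu$. By Theorem A4, $w-u$ is constant. Since $\max_Ew=0$, this proves (6).

*Step 3: individual functions.* Normalize $\|g_n\|_{\mathbb B}=1$. By (5), $g_n-T_mg_n$ is negligible on compact sets. Let $v\in\mathcal L$ be a subsequential limit of $m^{-1}\log|T_mg_n|$.

For every rational ball $E$, we have $k^{-1}\log\|g_n\|_E\to\max_Ev>-\infty$ along the subsequence. By (5) again, $g_n/\|g_n\|_E$ eventually belongs to $\mathcal V_n$. So (6) yields

$$\sup_{\mathbb C^d}(v-u)\le\max_Ev-\max_Eu.$$

Shrink $E$ to an arbitrary point $z$. Since $v$ is upper semicontinuous and $u$ is continuous, we obtain $\sup(v-u)\le v(z)-u(z)$. Thus $v=u-\max_{\mathbb B}u$. Every subsequential limit is the same, and Theorem A2 gives the two stated modes of convergence. ∎

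### 4.2 Cardinal Functions and Lebesgue Constants

From now on, power functions refer to the Fock norm.

**Theorem 2** *Almost surely, for every closed ball $\mathbb B\supset\Omega$ and every $\theta<1$, the following hold, uniformly in $i\le n$ and $z\in\mathbb B$:*

*(a) $\|\mathcal P\|_{\mathbb B}\le k^{-\theta k/2}$ for large $n$;*

*(b) $|\ell_i(z)|\le\exp k\big(u(z)-u(\xi_i)+o(1)\big)$;*

*(c) $\|\ell_i\|_\Omega=\exp k\big(u^+-u(\xi_i)+o(1)\big)$.*

*In particular, the Lebesgue constants $\Lambda_n=\|P_{\Omega_n}\|_{C(\Omega)\to C(\Omega)}$ satisfy $k^{-1}\log\Lambda_n\to u^+-u^-$.*

*Proof* Define $c_n=\max_{\mathbb B}(\log\overline{\mathcal P}-ku)$.

*Step 1: typical samples.* Some nonzero $p\in\Pi_k$ vanishes on $\Omega_n$, and $\|p\|_{\mathcal F}\le C^k\sqrt{k!}\,\|p\|_{\mathbb B}$. Hence

$$-\tfrac12k\log k-Ck\le c_n\le Ck.\tag{8}$$

Let $g_n$ be a function of norm one that attains $c_n$ at a point $z_n\in\mathbb B$. Since $\|g_n\|_{\mathbb B_\rho}\le e^{k/2}$, it satisfies (5). The upper bound of Theorem 1 at $z_n$ gives $ka_n\ge c_n-o(k)$. Convergence in measure and (4) then give

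$$\mu\{\log\mathcal P<c_n+ku-\varepsilon k\}\to0\qquad\text{for every }\varepsilon>0.\tag{9}$$

By Lemma 4 with $\varphi_n=0$, all but $o(n)$ of the samples therefore satisfy $\delta_i\ge e^{c_n-Ck}$.

*Step 2: proof of (a).* Suppose that $c_n\ge-\frac\theta2k\log k$ along a subsequence, where $0<\theta<1$. Choose $\theta<\theta'<1$ and put $m=\lfloor\theta'k\rfloor$. For the samples just described,

$$\|\ell_i-T_m\ell_i\|_\Omega\le\frac{C^m}{\sqrt{m!}\,\delta_i},$$

which is negligible. The corresponding $(1-o(1))n$ polynomials $T_m\ell_i$ are therefore linearly independent. This contradicts $\dim\Pi_m/n\to\theta'^d<1$. Together with (8), we conclude that

$$c_n=-(\tfrac12+o(1))\,k\log k,\tag{10}$$

which proves (a).

*Step 3: all samples.* Fix a rational $\varepsilon\in(0,1)$. Put $m=\lfloor(1-\varepsilon)k\rfloor$ and

$$\varphi_n(x)=\log\max\{|p(x)|:p\in\Pi_m,\ |p|\le e^{mu}\text{ on }\mathbb C^d\}.$$

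By Theorem A3, $|\varphi_n-ku|\le C_0\varepsilon k$ on $\Omega$, where $C_0=1+\|u\|_\Omega$. By Cauchy's estimates, $\varphi_n$ has Lipschitz constant $e^{O(k)}$ there. So Lemma 4 applies, and we use its notation. For $t_0=c_n-(C_0+1)\varepsilon k$, equation (9) gives

$$b_0:=\max\{\beta(t_0),n^{-0.04}\}\to0.$$

Suppose that $t_0-k\le t\le t_0$ and $\beta(t)\le b$, where $n^{-0.04}\le b\le b_0$. Then $\#A(t)\le2bn$. Choose $q$ with $|q|_1=1$ that vanishes on $A(t)$ and has degree at most $D=\lceil(2b)^{1/d}k\rceil$.

Given $x\in\Omega$, let $p$ attain $\varphi_n(x)$, and put $h=pq$. Since $\deg h\le(1-\varepsilon/2)k$ and $|h|_1\le e^{O(k)}$, equation (10) gives $\|h\|_{\mathcal F}\le e^{-c_n}\le e^{-t}$. Moreover, $h$ vanishes on $A(t)$ and satisfies $|h|\le C^De^{\varphi_n}$ on $\Omega$. By (2),

$$e^{\varphi_n(x)}|q(x)|\le\overline{\mathcal P}(x)\Big(\|h\|_{\mathcal F}+\sum_{\xi_i\notin A(t)}\frac{|h(\xi_i)|}{\delta_i}\Big)\le2nC^De^{-t+k^{0.95}}\,\overline{\mathcal P}(x).$$

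The polynomial $q$ does not depend on $x$. By (H1), $\log|q|\ge-Db^{-1/(2d)}$ outside a set of measure $C\exp(-cb^{-1/(2d)})$. Using (4), we obtain

$$\beta\big(t-2k^{0.95}-Cb^{1/(2d)}k\big)\le C\exp(-cb^{-1/(2d)})+n^{-5}.\tag{11}$$

The right side is at most $b/2$. If $b\le2n^{-0.04}$, it is at most $n^{-4}$.

Iterate (11) from $t_0$ with $b=b_0,\,b_0/2,\,b_0/4,\ldots$. After $O(\log n)$ steps we reach a level $t_*$ with $\beta(t_*)\le n^{-4}$. The total descent is

$$t_0-t_*\le Ck^{0.95}\log n+Cb_0^{1/(2d)}k=o(k),$$

so every step stays in the permitted range. By Lemma 4, $A(t_*)$ is empty. Since $\varepsilon$ is arbitrary,

$$\log\delta_i\ge c_n+ku(\xi_i)-o(k)\qquad\text{for all }i\le n.\tag{12}$$

Now (b) follows from (2), (12) and the definition of $c_n$.

*Step 4: proof of (c).* Take any sequence $i=i(n)$. By (2), (8) and (12), the functions $\ell_i$ satisfy (5). Since $\ell_i(\xi_i)=1$, Theorem 1 gives $a_n\ge-u(\xi_i)-o(1)$. Every relatively open nonempty subset of $\Omega$ has positive measure, so convergence in measure gives the lower bound in (c). The upper bound is (b). The formula for $\Lambda_n$ follows because the samples are dense in $\Omega$. ∎

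## 5 Approximations of the Koopman Operator $U_f$

### 5.1 Interpolation of Observables

**Theorem 3** *Almost surely, for every $F\in C(\Omega)$,*

$$\limsup_{n\to\infty}\frac1k\log\|F-P_{\Omega_n}F\|_\Omega=u^+-R(F).$$

*If $\tilde F$ is holomorphic on $\mathcal D_R$ and equals $F$ on $\Omega\cap\mathcal D_R$, then $|\tilde F-P_{\Omega_n}F|\le e^{k(u-R+o(1))}$ uniformly on compact subsets of $\mathcal D_R$.*

*Proof* By Section 2.2, we may replace $P_{\Omega_n}$ by $I_n$.

For the upper bound, we use the usual $\bar\partial$ construction of polynomial approximants. Let $\tilde F$ be an extension to $\mathcal D_R$, with $R$ finite. Fix $\varepsilon\in(0,1)$ and a closed ball $\mathbb B\supset\Omega$, and put $m=\lfloor(1-\varepsilon)k\rfloor$. Choose $\chi\in C_c^\infty(\mathcal D_R)$ equal to $1$ near the compact set $\{u\le R-\varepsilon\}$. Theorem A5 provides $v$ with

$$\bar\partial v=\tilde F\,\bar\partial\chi,\qquad\int|v|^2e^{-2mu}(1+|z|^2)^{-2}\le Ce^{-2m(R-\varepsilon)}.$$

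The function $p=\chi\tilde F-v$ is entire. Since $d\ge2$, the integral bound forces $p\in\Pi_m$.

Choose $r>0$ so that $u$ oscillates by at most $\varepsilon$ on each ball $B(z,r)$ with $z\in\mathbb B$. The interior estimate for $\bar\partial$ gives

$$|v(z)|\le C\big(\|v\|_{L^2(B(z,r))}+\|\bar\partial v\|_{B(z,r)}\big)\le Ce^{m(u(z)-R+2\varepsilon)},$$

because the second term vanishes unless $u(z)>R-2\varepsilon$. On $\Omega$, the bounded function $F-\chi\tilde F$ vanishes where $u\le R-\varepsilon$. Therefore

$$|F-p|\le Ce^{m(u-R+2\varepsilon)}\ \text{ on }\Omega,\qquad|p|_1\le e^{O(k)}.$$

By (2) and Theorem 2(a), $p-I_np$ is negligible on $\mathbb B$. By Theorem 2(b),

$$|I_n(F-p)(z)|\le\sum_i|(F-p)(\xi_i)|\,|\ell_i(z)|\le e^{k(u(z)-R+C_1\varepsilon)},$$

with $C_1$ independent of $\varepsilon$. Combining these estimates and letting $\varepsilon\to0$ proves both upper bounds in the theorem. The estimates are uniform over families for which $F$ is bounded on $\Omega$ and $\tilde F$ is locally bounded on $\mathcal D_R$.

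For the lower bound, suppose that the upper limit is less than $u^+-R$. The difference $h_n=I_nF-I_{n-1}F$ is a multiple of the last cardinal function for $\Omega_n$. Theorem 2(b,c) therefore gives, uniformly on compact sets,

$$|h_n(z)|\le\|h_n\|_\Omega\,e^{k(u(z)-u^++o(1))}\le e^{k(u(z)-R+o(1))}.$$

Since $k\ge n^{1/d}$, the series $\sum h_n$ converges locally uniformly on $\mathcal D_R$. So $I_nF$ has a holomorphic limit there. This limit equals $F$ at every sample in $\mathcal D_R$, and hence on $\Omega\cap\mathcal D_R$ by density. Thus $R(F)\ge R$. ∎

The second assertion also shows that holomorphic extensions to $\mathcal D_R$ are unique.

### 5.2 Data-Dependent Approximations $\mathfrak U_f^n$

**Theorem 4** *Almost surely, formula (1) holds for every continuous map $f:\Omega\to\mathbb R^d$.*

*Proof* For $g$ in the unit ball of $H_X$,

$$\|\mathfrak U_f^ng-P_{\Omega_n}U_fg\|_\Omega\le\Lambda_n\|P_{\Omega_n}g-g\|_{f(\Omega)}.$$

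By Theorem 2, the right side is negligible, uniformly in $g$. So it suffices to prove (1) with $P_{\Omega_n}U_f$ in place of $\mathfrak U_f^n$.

If $f$ extends to $\mathcal D_R$, then the functions $g\circ f$ extend to a locally bounded family there. The uniform estimates in the proof of Theorem 3 give the upper bound in (1).

Conversely, suppose that the left side of (1) is less than $u^+-R$. By Theorem 3, every $g\circ f$ with $g\in H_X$ extends to $\mathcal D_R$. Fix a coordinate $l$, and let $G_j$ be the extension for $g(x)=x_l^je^{-|x|^2/2}$.

Uniqueness of extensions gives $G_jG_0^{j-1}=G_1^j$. It also shows that every component of $\mathcal D_R$ meets $\Omega$, where $G_0\ne0$. Thus $G_1/G_0$ is meromorphic, and $G_0(G_1/G_0)^j$ is holomorphic for all $j$. It follows that $G_1/G_0$ has no poles. It extends $f_l$, so $R(f)\ge R$. ∎

**Corollary 1** *Almost surely the following hold, with convergence understood in the norm of (1).*

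*(a) If $f$ is polynomial, or more generally entire, the error is $O(\exp(-sn^{1/d}))$ for every $s$.*

*(b) If $f$ has no local holomorphic extension at some $x\in\Omega$ with $u(x)<u^+$, the error exceeds $\exp(cn^{1/d})$ for infinitely many $n$.*

*(c) We have $\mathfrak U_f^n\to U_f$ for all $f$ that are real analytic near $\Omega$ if and only if $\mu$ is the equilibrium measure of $\Omega$.*

*Proof* In (a) we have $R(f)=\infty$, and in (b) we have $R(f)\le u(x)$.

For (c), recall from Appendix A that $\mu$ is the equilibrium measure exactly when $u^+=u^-$. In that case $u-u^+=V_\Omega^*$. This function is positive off $\Omega$, because real compact sets are polynomially convex. So $\mathcal D_R$ shrinks to $\Omega$ as $R\downarrow u^+$, and every analytic $f$ has $R(f)>u^+$.

If $u^-<u^+$, choose $x_*\in\Omega$ with $u(x_*)=u^-$. Let one component of $f$ be Runge's function $(\varepsilon^2+|x-x_*|^2)^{-1}$. It has a pole at $x_*+i\varepsilon e_1$, so $R(f)<u^+$ for small $\varepsilon$. ∎

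## 6 Analytical Examples

*Example 1 (Independent snapshots)* The equilibrium measure of $[-1,1]^d$ is the product of arcsine laws. For independent uniform samples, the Gaussian Lebesgue constants therefore grow exponentially in $n^{1/d}$, and kernel EDMD diverges for some analytic maps. Independent arcsine samples give convergence for all analytic maps.

*Example 2 (Planar strange attractors)* Let $\Omega\subset\mathbb R^2$ be an infinite mixing hyperbolic attractor of a $C^2$ diffeomorphism, and let $\mu$ be its Sinai–Ruelle–Bowen measure. Locally, $\mu$ has bounded densities along unstable curves, and its transverse measure gives mass at most $Cr^c$ to intervals of length $r$. Hence $\mu(B(x,r))\le Cr^{1+c}$. By Proposition 1, formula (1) holds along the orbit of $\mu$-almost every point.

*Example 3 (An explicit transition)* Let $T(\zeta)=(2\zeta_1^2-1,\,2\zeta_2^2-1)$ on $[-1,1]^2$. For $0<a<1$, put $h(\zeta)=\zeta/(1+a\zeta_1)$ and $f=h\circ T\circ h^{-1}$. This is a rational chaotic map, analytic near the quadrilateral $\Omega=h([-1,1]^2)$. It preserves the image $\mu$ of the product arcsine law, whose density lies in $L^p$ for $p<2$.

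Its orbits are $\xi_j=h(\cos2^j\theta_1,\cos2^j\theta_2)$, with independent uniform angles. Resampling binary digits gives (H2). The bound $\Pr(|\cos\theta-\cos2^j\theta|\le r)\le C\sqrt r$ gives (H3).

Let $\mathcal G(s)=\log|s+\sqrt{s^2-1}|\ge0$ be the Green function of $[-1,1]$. Since $h$ is projective, the potential is

$$u(h(\zeta))=\max\{\mathcal G(\zeta_1),\mathcal G(\zeta_2)\}-\log|1+a\zeta_1|.$$

Thus $u^+=-\log(1-a)$. The poles of $f$ are the lines $\zeta_1^2=-(1-a)/(2a)$, on which $\mathcal G(\zeta_1)=\frac12\mathcal G(1/a)$. The number $R(f)$ is the minimum of $u$ on these lines, which gives

$$e^{2(u^+-R(f))}=\frac{a(2-a)(1+a)}{2(1-a)^2\big(1+\sqrt{1-a^2}\big)}.$$

This expression increases with $a$ and equals $1$ at $a_*\approx0.47$. For Lebesgue almost every initial condition, Gaussian kernel EDMD built from the system's own trajectory therefore converges if $a<a_*$ and diverges if $a>a_*$. The systems in this family are all analytically conjugate.

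## 7 Conclusions

For Gaussian kernels, the convergence of Koopman approximations is decided by the position of the complex singularities of $f$ relative to the level sets of the Monge–Ampère potential of the samples. Invariance of the native space is not needed, and the limiting set may be fractal.

The results concern exact interpolation with a fixed kernel and no regularization. Formula (1) does not decide convergence in the borderline case $R(f)=u^+$. Hypothesis (H1) excludes sets contained in analytic hypersurfaces, so the analytic limit cycles considered in [1] are not covered.

## A Pluripotential Theory

A general reference is [21]. The Lelong class $\mathcal L$ consists of the plurisubharmonic functions $w\not\equiv-\infty$ on $\mathbb C^d$ with $w\le\log^+|z|+O(1)$. The subclass $\mathcal L_c$ consists of those for which $w-\frac12\log(1+|z|^2)$ extends to a finite continuous function on $\mathbb{CP}^d$. We normalize $dd^c$ so that $(dd^cw)^d$ has mass one for $w\in\mathcal L_c$.

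For compact $E$, put $V_E=\sup\{D^{-1}\log|q|:D\ge1,\ q\in\Pi_D,\ \|q\|_E\le1\}$, and let $V_E^*$ be its upper regularization. If $E$ is not pluripolar, its *equilibrium measure* is $(dd^cV_E^*)^d$.

**Theorem A1** (Kołodziej [15], with the Alexander–Taylor inequality; see [21]) *Let $\mu$ be a compactly supported probability measure such that $\mu(E)\le C\exp(-c\sup_{\mathbb B_1}V_E)$ for all compact $E$. Then $(dd^cu)^d=\mu$ has a solution $u\in\mathcal L_c$. Up to constants, it is the only plurisubharmonic solution of the form $\log^+|z|+O(1)$. The measure $\mu$ charges no pluripolar set. If $w\in\mathcal L$ and $w\le u$ holds $\mu$-almost everywhere, then $w\le u$ everywhere.*

The hypothesis follows from (3). Since $V_\Omega^*$ vanishes on $\Omega$ outside a pluripolar set, the theorem shows that $\mu$ is the equilibrium measure of its support $\Omega$ if and only if $u$ is constant on $\Omega$. In that case $u-u^+=V_\Omega^*$. Below, $u$ and $\mu$ are as in Theorem A1.

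**Theorem A2** (Compactness and Hartogs' lemma [21]) *A sequence in $\mathcal L$ whose maxima over a fixed closed ball are bounded has a subsequence that converges in $L^1_{\rm loc}$ to an element of $\mathcal L$. If $w_n\to w$ in this sense, then:*

1. *$\max_Ew_n\to\max_Ew$ for every closed ball $E$;*
2. *$w_n\le Q+o(1)$ uniformly on $\mathbb C^d$ whenever $w\le Q\in\mathcal L_c$;*
3. *$w\in L^1(\mu)$ and $w_n\to w$ in $L^1(\mu)$.*

The third assertion uses the continuity of $u$. Indeed, replace $u$ by a smooth $u'\in\mathcal L_c$. By Stokes' theorem on $\mathbb{CP}^d$, the integral of $w-\frac12\log(1+|z|^2)$ against the Monge–Ampère measure changes by at most $2d\sup|u-u'|$. Hence $w\mapsto\int w\,d\mu$ is continuous on $\mathcal L$. Apply this to $w_n$ and to $\max(w_n,w)$.

For $Q\in\mathcal L_c$, define

$$K_m(Q)=\{p\in\Pi_m:|p|\le e^{mQ}\},\qquad\mathcal E(Q)=\frac1{d+1}\sum_{j=0}^d\int(Q-u)\,(dd^cQ)^j\wedge(dd^cu)^{d-j}.$$

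For $w\in\mathcal L$, define $\mathcal E(w)=\inf\{\mathcal E(Q):w\le Q\in\mathcal L_c\}$.

**Theorem A3** (Siciak [22]; Berman and Boucksom [14, Theorem A]) *For $Q\in\mathcal L_c$, the functions $m^{-1}\log\sup_{p\in K_m(Q)}|p|$ converge to $Q$ uniformly on compact sets, and*

$$\lim_{m\to\infty}\frac1{2m\dim\Pi_m}\log\frac{\operatorname{vol}K_m(Q)}{\operatorname{vol}K_m(u)}=\mathcal E(Q).$$

**Theorem A4** (Berman, Boucksom, Guedj and Zeriahi [23]; see also [21]) *Every $w\in\mathcal L$ satisfies $\mathcal E(w)\le\int(w-u)\,d\mu$, with equality only if $w-u$ is constant.*

**Theorem A5** (Hörmander [24, Theorem 4.4.2]) *Let $\psi$ be plurisubharmonic on $\mathbb C^d$, and let $\eta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\eta|^2e^{-\psi}<\infty$. Then $\bar\partial v=\eta$ has a solution with $\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\eta|^2e^{-\psi}$.*

## References

1. A. J. Kurdila, S. T. Paruchuri, N. Powell, J. Guo, P. Bobade, B. Estes, and H. Wang. Approximation of discrete and orbital Koopman operators over subsets and manifolds. Preprint, doi:10.21203/rs.3.rs-1727747/v1, 2022.
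2. M. O. Williams, C. W. Rowley, and I. G. Kevrekidis. A kernel-based method for data-driven Koopman spectral analysis. *J. Comput. Dyn.*, 2, 2015.
3. E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, and J. A. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106.
4. H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.
5. F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.*, 24, 2025.
6. Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces. arXiv:2612.23590, 2026.
7. J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.
8. R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 43, 2005.
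9. D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory*, 166, 2013.
10. R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.*, 21, 2005.
11. T. Bloom, L. Bos, C. Christensen, and N. Levenberg. Polynomial interpolation of holomorphic functions in $\mathbb C$ and $\mathbb C^n$. *Rocky Mountain J. Math.*, 22, 1992.
12. R. Berman, S. Boucksom, and D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Math.*, 207, 2011.
13. R. Berman. Large deviations for Gibbs measures with singular Hamiltonians and emergence of Kähler–Einstein metrics. *Comm. Math. Phys.*, 354, 2017.
14. R. Berman and S. Boucksom. Growth of balls of holomorphic sections and energy at equilibrium. *Invent. Math.*, 181, 2010.
15. S. Kołodziej. The complex Monge–Ampère equation. *Acta Math.*, 180, 1998.
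16. P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.*, 4, 1962.
17. Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.
18. P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
19. R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.
20. C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 33, 1958.
21. V. Guedj and A. Zeriahi. *Degenerate Complex Monge–Ampère Equations*. European Mathematical Society, 2017.
22. J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^N$. *Ann. Polon. Math.*, 39, 1981.
23. R. Berman, S. Boucksom, V. Guedj, and A. Zeriahi. A variational approach to complex Monge–Ampère equations. *Publ. Math. IHÉS*, 117, 2013.
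24. L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, third edition. North-Holland, 1990.
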